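# Identification of Unstable ARMA Models with Binary-Valued Observations: The Critical Instability for Every Order and Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how unstable a class of ARMA models may be if it is to be identified through a noisy binary sensor with a fixed threshold. Let $M$ be the product of the moduli of the unstable poles, let $\tau$ be the input delay, and let $\mu_\tau>1$ solve $\mu^\tau(\mu-1)=1$. For all model orders, the class $M<\bar M$ is identifiable if and only if $\bar M\le\mu_\tau$. The critical value is $2$ without delay and the golden ratio with one step of delay. Below it, one online algorithm, using no prior parameter set, stabilizes the model and attains squared error $O(\log\log k/k)$ almost surely. For long delays the largest pole decides instead of the product: the critical pole radius is $1+(1+o(1))\log\tau/\tau$ for every fixed order. The main tool extends delayed binary search to any dimension when the directions of the comparisons cannot be chosen.

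## 1 Introduction

A binary sensor reports only on which side of a threshold a noisy signal lies. Identification from such data was developed by Wang et al. (2003). For finite impulse response (FIR) models there are now recursive algorithms under persistent excitation (Guo and Zhao 2013) and under much weaker excitation (Zhang et al. 2022).

Models with poles are harder, because the regressor contains outputs that are never measured. Marelli et al. (2013) used likelihood methods. Yu et al. (2016) and Liu et al. (2026) designed the quantizer together with the estimator. For a fixed binary sensor, Wang et al. (2023) and Li et al. (2024) obtained the mean square rate $O(1/k)$, the latter for arbitrary order when the poles are close enough to the origin. Zhang and Guo (2024) treated adaptive tracking for stable infinite impulse responses. These fixed-sensor results assume stability. Li et al. (2024) ask how their method could be used in a feedback loop. Once feedback is allowed, it is no longer clear what restriction on the poles is necessary.

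The natural guess comes from the data-rate theorem (Nair and Evans 2004; Tatikonda and Mitter 2004). A known plant can be stabilized with one bit per step when $M<2$, and a constant delay does not change this (Kostina et al. 2018). There, however, an encoder chooses what each bit means. A fixed sensor has no encoder. The dynamics dictate which linear functional of the state is tested, and the comparison level can be moved only through the delayed input of an unknown plant.

We show that this changes the limit. The contributions are as follows.

i) For every order and delay, the class $M<\bar M$ is identifiable exactly when $\bar M\le\mu_\tau$. We also find the critical pole radius, exactly for zero delay or first order, and asymptotically for long delays (Theorem 4). The impossibility result allows arbitrary randomized and unbounded feedback inputs (Theorem 3).

ii) One algorithm stabilizes and identifies every coprime model with $M<\mu_\tau$ (Theorems 1 and 2). Repeated poles, poles on the unit circle and nonminimum-phase zeros are allowed. The algorithm uses the noise variance but not the noise distribution.

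iii) We prove that delayed comparisons along any prescribed sequence of directions can imitate an ideal sensor that shrinks an ellipsoid by the factor $\mu_\tau$ at each step, up to a subexponential loss (Lemma 3).

The numbers $\mu_\tau$ are known from noiseless delayed search on a line (Ambainis et al. 2002; Cicalese and Vaccaro 2003). The algorithm borrows zooming from Brockett and Liberzon (2000), periodic range tests from Kostina et al. (2018), switching through a countable list from Mårtensson (1985), and inverse-density weighting from Lewbel (2000).

Section 2 states the problem, Section 3 constructs the algorithm, and Section 4 proves its properties and the matching impossibility result. Section 5 gives examples and Section 6 concludes. Auxiliary proofs are in the appendices.

## 2 Problem formulation

Consider
$$
\alpha(z)y_k=B(z)u_{k-\tau},\qquad s_k=I_{\{y_k+d_k\le C\}},\qquad k\ge0, \tag{1}
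$$
where $z$ is the backward shift and
$$
\alpha(z)=1-a_1z-\dots-a_pz^p=\prod_{i=1}^p(1-\lambda_iz),\qquad B(z)=b_1+\dots+b_qz^{q-1}.
$$
The orders $p,q\ge1$, the delay $\tau\ge0$ and the threshold $C$ are known. The parameter $\theta=(a^T,b^T)^T$ and the initial condition $x=(y_{-1},\dots,y_{-p})^T$ are unknown. Inputs at negative times are zero. The Mahler measure and the pole radius are
$$
M=\prod_i\max(1,|\lambda_i|),\qquad r=\max_i|\lambda_i|.
$$

**Assumption 1.** The parameter lies in the set $\Omega$ on which $a_p\ne0$, $b_1\neq0$, and $\alpha,B$ are coprime.

**Assumption 2.** The $d_k$ are i.i.d. with a continuous distribution function, mean zero and known variance $\nu>0$. Moreover, $\mathbb E e^{\epsilon|d_k|}<\infty$ for some $\epsilon>0$.

**Definition 1.** A *scheme* chooses $u_k$ as a Borel function of $s_0,\dots,s_{k-1}$ and a random seed independent of the noise. It chooses $\hat\theta_k$ as a Borel function of $s_0,\dots,s_k$ and the seed. A class $\Theta\subset\Omega$ is *identifiable* if one scheme gives $\hat\theta_k\to\theta$ almost surely for all $\theta\in\Theta$ and all $x$.

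Let $A$ be the companion matrix with first row $a^T$ and ones on the subdiagonal, and put $c_k=(A^T)^ka$. The free response of (1) is $c_k^Tx$. The matrix $A$ is invertible and $c_{-1},\dots,c_{-p}$ are the coordinate vectors, so $(a^T,A)$ is observable.

The input shifts the level with which $c_k^Tx$ is compared. This leads to a deterministic search problem.

**Definition 2.** A *threshold tree* of depth $N$ and delay $\tau$ consists of numbers $t_k(\sigma)$, for $0\le k<N$ and $\sigma\in\{-1,1\}^N$, where $t_k$ depends only on the answers $\sigma_j$ with $j\le k-\tau-1$. Its cells are
$$
P_\sigma=\{x:\ \sigma_k(c_k^Tx-t_k(\sigma))\ge0,\ 0\le k<N\}.
$$
Let $\mathbb B$ be the unit ball. The model is *localizable* if for every $\varepsilon>0$ some such tree has $\operatorname{diam}A^N(P_\sigma\cap\mathbb B)<\varepsilon$ for all $\sigma$.

The empty set has diameter zero. Throughout, $\kappa$ denotes positive constants that may change from line to line.

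## 3 Identification algorithm

Put $\ell=p+q$ and
$$
v_k=u_{k-\tau},\qquad \bar y_k=y_k/b_1,\qquad \bar d_k=(d_k-C)/b_1,\qquad \bar B=B/b_1 .
$$
We specify $v_k$ for $k\ge\tau$. It may depend on the observations up to time $k-\tau-1$. With
$$
\xi_k=(\bar y_{k-1},\dots,\bar y_{k-p},v_{k-1},\dots,v_{k-q+1})^T,\qquad \vartheta=(a^T,b_2/b_1,\dots,b_q/b_1)^T,
$$
the model is $\bar y_k=\vartheta^T\xi_k+v_k$. Given a guess $\varsigma$ for the sign of $b_1$, set $\sigma_k=\varsigma(1-2s_k)$. If the guess is right, then $\sigma_k(\bar y_k+\bar d_k)\ge0$.

Write $\bar B/\alpha=1+\sum_{j\ge1}g_jz^j$ and $g=(g_1,\dots,g_{\ell-1})^T$.

**Remark 1.** On $\Omega$ we have $\vartheta=\Psi(g)$, where the Padé map $\Psi$ is rational and smooth near $g$. Indeed, the coefficients of $z^q,\dots,z^{\ell-1}$ in $\alpha\cdot(\bar B/\alpha)$ vanish, which gives $p$ linear equations for $a$. The lower coefficients then give $\bar B$.

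To see that the equations are nonsingular, take a solution of the homogeneous system. It gives polynomials $\tilde\alpha,\tilde B$ of degrees at most $p,q-1$, with $\tilde\alpha(0)=0$ and $\tilde\alpha\bar B-\alpha\tilde B=O(z^\ell)$. The last polynomial has degree less than $\ell$, so it vanishes. By coprimeness $\tilde\alpha$ is a constant multiple of $\alpha$, hence zero.

### 3.1 Input cycles

A *routine* consists of a sign $\varsigma$, test inputs and a sign pattern of length $m=2p+q$, a number $\Gamma\ge2$, and a feedback table. The table prescribes a fixed number of inputs as functions of the signs observed while it runs, respecting the delay. A cycle at scale $L\ge1$ has three steps.

1. **Test.** Apply the test inputs multiplied by $L$. The test is passed if the observed signs equal the pattern.
2. **Probe.** Apply independent inputs $w_1,\dots,w_\ell$, where $w_j$ has density $f_j(w)\propto\exp(-|w|^{1/(j+1)})$ and variance $\nu_j$. Then apply $\ell$ independent standard normal inputs, followed by $\tau$ zeros.
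3. **Correct.** After a pass, run the table with its inputs multiplied by $L$, and replace $L$ by $\max(1,L/2)$. After a failure, only replace $L$ by $\Gamma L$.

Let $\xi,\xi',\xi^+$ be the states at the start of the cycle, after the test, and at the end. Let $D'$ be the largest $|\bar d_k|$ during the test. Let $D$ be the maximum of $1$, the probe magnitudes, and all $|\bar d_k|$ in the cycle. Define
$$
V=\max\{L,\ 2\Gamma\|\xi\|^2/L\},
$$
and let $V^+$ be its value for the next cycle.

The routine is *valid* for $\theta$ if $\varsigma=\operatorname{sgn}b_1$ and there is a $\kappa$ such that, for all states, scales, probes and noise values,
$$
\|\xi'\|\le\kappa(L+D')\quad\text{after a pass}, \tag{2}
$$
$$
V^+\le\max\{V/2,\ \kappa D^2\}. \tag{3}
$$

### 3.2 Switching

A parameter *matches* a pair $(\varsigma,Q)$ if $\operatorname{sgn}b_1=\varsigma$ and $g\in Q$. Here $Q=\prod_j(g_j^-,g_j^+)$ is a box with rational vertices. Call the pair a *candidate* if one routine is valid for all matching $\theta\in\Omega$, and fix such a routine. List the candidates so that each occurs infinitely often.

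Put $\mathbf h=b_1(1,g^T)^T$, with coordinates indexed from $0$. Matching is equivalent to $\chi^T\mathbf h>0$ for all the vectors
$$
\chi=\varsigma(e_j-g_j^-e_0),\qquad \chi=\varsigma(g_j^+e_0-e_j),\qquad 1\le j<\ell. \tag{4}
$$
In each cycle let $\omega$ be the vector of normal probes in reverse order, and let $s$ be the observation at the last of them. The *score* of the cycle is $\zeta=(1-s)\omega$.

The algorithm runs in stages, one for each entry of the list. A stage starting at time $k$ sets $L=1$ and
$$
i_0=\big\lceil k+1+\max_{j<k}|v_j|\big\rceil^2,
$$
and repeats the cycles of its routine. It ends after the first cycle $i\ge i_0$ at which
$$
\chi^T(\zeta_1+\dots+\zeta_i)<i^{2/3}\quad\text{for some }\chi\text{ in (4)}. \tag{5}
$$

### 3.3 Parameter estimation

Let $\sigma_{(j)}$ be the sign observed with the probe $w_j$. In each cycle compute
$$
X_j=\frac{\sigma_{(j)}-\operatorname{sgn}w_j}{2f_j(w_j)},\qquad Y_{jj}=-2w_jX_j,\qquad Y_{ij}=X_iX_j\quad(i\ne j).
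$$
Give the cycle the weight $\beta=e^{-L}I_{\{\text{pass}\}}$, where $L$ is its initial scale. Let $\hat g_j$ and $\hat Y$ be the weighted averages of $X_\ell w_{\ell-j}/\nu_{\ell-j}$ and $Y$ over the completed cycles of the current stage. These require only running sums.

Put $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_\ell)^T=(0,\dots,0,-a_p,\dots,-a_1,1)^T$, regarded as a function of $g$ through $\Psi$, and define
$$
\mathcal Q(Y,g)=\boldsymbol\alpha^TY\boldsymbol\alpha+\sum_{i<j}\alpha_i\alpha_jg_{j-i}Y_{ii}-\sum_i\nu_i\Big(\sum_{j>i}\alpha_jg_{j-i}\Big)^2 .
$$
The estimate $\hat\theta_k$ is determined by
$$
\hat\vartheta=\Psi(\hat g),\qquad \hat b_1=\varsigma\sqrt{\frac{\nu\|\hat{\boldsymbol\alpha}\|^2+C^2\hat\alpha(1)^2}{\mathcal Q(\hat Y,\hat g)}}. \tag{6}
$$
It is set to zero whenever these expressions are undefined.

## 4 Properties of the identification algorithm

### 4.1 Lemmas

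For a compact convex set $K\subset\mathbb R^n$, write $|K|$ for its volume and $\operatorname{wd}_c(K)=\max_Kc^Tx-\min_Kc^Tx$ for its width.

For an ellipsoid $E=\{x:x^TJx\le1\}$, let $\operatorname{diam}_E$ be the diameter in the norm with unit ball $E$, and put
$$
\Lambda(K,E)=|K+E|/|E|.
$$
For $1<\mu\le2$ and $c\neq0$, the *$\mu$-compression of $E$ along $c$* is the ellipsoid $E'$ with matrix
$$
J'=J+(\mu^2-1)\frac{cc^T}{c^TJ^{-1}c}.
$$
It satisfies $E/\mu\subset E'\subset E$ and $|E'|=|E|/\mu$. Compressing $E_0$ successively along $c_0,c_1,\dots$ gives its *$\mu$-flow* $E_0,E_1,\dots$.

**Lemma 1.** Let $K$ be nonempty and $K_\pm=K\cap\{\pm(c^Tx-t)\ge0\}$.

(a) Every convex body $S$ satisfies $|S\cap\{|c^Tx-t|\le\delta\}|\le2n\delta|S|/\operatorname{wd}_c(S)$.

(b) If $S\supset K+E$, then
$$|K_++E|+|K_-+E|\le|K+E|+n|S|\operatorname{wd}_c(E)/\operatorname{wd}_c(S).$$

(c) $\Lambda(K,E')\le\min\{\mu,\ (1+\operatorname{wd}_c(K)/\operatorname{wd}_c(E))^n\}\,\Lambda(K,E)$.

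(d) $\Lambda(K,E)\ge\operatorname{diam}_E(K)/2$.

**Lemma 2.** For $\rho>0$ put $M_\rho=\prod_i\max(1,|\lambda_i|/\rho)$.

(a) If $M_\rho<\mu$ and no pole has modulus $\rho$, some $\mu$-flow satisfies $A^kE_k\subset\rho^kE_0$ for all $k$.

(b) If $M_\rho=2$, then on the invariant subspace of the poles with $|\lambda_i|>\rho$, some $2$-flow satisfies $A^kE_k=\rho^kE_0$ for all $k$.

In both cases $E_0$ may be dilated arbitrarily.

Lemmas 1 and 2 are proved in Appendix A. The next lemma is the central step. Reducing the volume of the cells would not suffice, since they could become long and thin.

**Lemma 3.** Let $c_0,c_1,\dots$ be any nonzero vectors in $\mathbb R^p$, and let $(E_k)$ be a $\mu_\tau$-flow along them. For every $\varepsilon>0$ there are threshold trees of delay $\tau$ and arbitrarily large depth $N$ such that
$$
\operatorname{diam}_{E_N}(P_\sigma\cap E_0)<e^{4\varepsilon N}\quad\text{for all }\sigma .
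$$

*Proof.* Write $\mu=\mu_\tau$, $\Delta=e^{4\varepsilon N}$ and $\operatorname{wd}_j=\operatorname{wd}_{c_j}$.

*Step 1: a game without delay.* A position is a pair $(k,K)$. If $k<N$, we choose a threshold $t$ for $c_k^Tx$. The answer $-1$ leads to $(k+1,K_-)$, and the answer $+1$ leads to $(k+\tau+1,K_+)$. A position with $k\ge N$ is winning if $\operatorname{diam}_{E_N}K<\Delta$. An earlier position is winning if some $t$ makes both successors winning.

A winning strategy from $(0,E_0)$ gives the required tree. To compute $t_k$, replace the unavailable answers at times $k-\tau,\dots,k-1$ by $-1$ and simulate the game, ignoring answers at times that it skips. The simulated play visits $k$, and we use its threshold. If the true play also visits $k$, it received no answer $+1$ at a visited time in $[k-\tau,k-1]$, so the two plays agree. Hence $P_\sigma\cap E_0$ lies in the terminal set of the true play.

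*Step 2: if no strategy always wins, some strategy always loses.* Let $(k,K)$ be a position that is not winning, with $k<N$. Let $T_\pm$ be the set of thresholds for which the successor with answer $\pm1$ is winning. These two sets are disjoint. They are nonempty, since positions with an empty set are winning.

They are also open. A winning strategy is described by finitely many closed polyhedra $P$, and by compactness the inequalities $\operatorname{diam}_{E_N}(K_\pm\cap P)<\Delta$ persist under small changes of $t$. Since $\mathbb R$ is connected, some threshold lies in neither set.

Suppose now that $(0,E_0)$ is not winning. Using such thresholds throughout gives a strategy all of whose terminal sets have diameter at least $\Delta$. We show that this is impossible.

*Step 3: random answers.* Answer independently, giving $-1$ with probability $\mu^{-1}$ and $+1$ with probability $\mu^{-\tau-1}$. These sum to one by the definition of $\mu$. Let $K_j$ be the set after the cuts at visited times less than $j$.

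The visited times form an aperiodic renewal process with some mean step $\bar m$. The entropy of one answer is $\bar m\log\mu$. By the renewal theorem (Feller 1968, Chapter XIII), the probability of visiting a distant time tends to $1/\bar m$.

Divide time into blocks $[k,k+H)$, and take $N$ to be a multiple of $H$. Given the play before $k$, let $\pi_j$ be the probability that $j$ is visited. The first visited time from $k$ on is known and is at most $k+\tau$. We can therefore fix $H\ge2/\varepsilon$ so that, in every block,
$$
\sum_{k\le j<k+H}|1-\bar m\pi_j|\le\varepsilon H. \tag{7}
$$

*Step 4: one block at one scale.* Put $G=Hp\mu^{H+\tau}$ and $\Phi_k(s)=\log\Lambda(K_k,e^sE_k)$. Condition on the play before $k$, fix $s\ge0$, and write $E=e^sE_k$.

Call a time $j$ in the block *wide* if $\operatorname{wd}_j(K_k)\ge G\operatorname{wd}_j(E)$, and *narrow* if $\operatorname{wd}_j(K_k)\le\operatorname{wd}_j(E)/G$. Outside a set of $s$ of length at most $2H\log G$, every $j$ is one or the other. Consider such an $s$, and let $\mathcal W$ be the set of wide times.

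At a narrow time, $\operatorname{wd}_j(K_{k+H})/\operatorname{wd}_j(e^sE_j)\le\mu^H/G$. Applying Lemma 1(c) to the $H$ compressions gives
$$
\Phi_{k+H}(s)\le\log\Lambda(K_{k+H},E)+\#\mathcal W\,\log\mu+1. \tag{8}
$$

Let $\Pi_j$ be the product of the reciprocal probabilities of the answers at visited wide times in $[k,j)$. Then $\Pi_j\le\mu^{H+\tau}$. Put
$$
Z_j=\Pi_j\,|K_j+E|\,/\,|K_k+E|.
$$
At a visited wide time, Lemma 1(b) with $S=K_k+E$ shows that the conditional mean of $Z_{j+1}$ is at most $Z_j+p\mu^{H+\tau}/G=Z_j+1/H$. At other times $Z_{j+1}\le Z_j$. Thus $\mathbb EZ_{k+H}\le2$, and Jensen's inequality gives
$$
\mathbb E\log\frac{|K_{k+H}+E|}{|K_k+E|}\le\log2-\bar m\log\mu\sum_{j\in\mathcal W}\pi_j .
$$
Together with (7) and (8), this yields
$$
\mathbb E[\Phi_{k+H}(s)-\Phi_k(s)]\le2+\varepsilon H\le2\varepsilon H .
$$

*Step 5: averaging over scales.* At an exceptional $s$ the increment is at most $H$, by Lemma 1(c). Average over $s\in[0,s_*]$, where $s_*=2H\log G/\varepsilon$. The averaged expected increment is at most $3\varepsilon H$ per block.

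Initially $\Phi_0(s)\le p\log2$. At the end, Lemma 1(d) gives $\Phi_N(s)\ge\log(\Delta/2)-s_*$. Hence
$$
4\varepsilon N\le3\varepsilon N+s_*+(p+1)\log2,
$$
which is false for large $N$. ∎

**Lemma 4.** Let $(E_k)$ be a $2$-flow in $\mathbb R^n$ and let $\varepsilon>0$. For all large $N$, every threshold tree of depth $N$ satisfies
$$\sum_\sigma|(P_\sigma\cap E_0)+E_N|\le e^{\varepsilon N}.$$

**Lemma 5.** Every localizable $\theta\in\Omega$ matches a candidate.

Lemmas 4 and 5 are proved in Appendices A and B.

We also use two standard facts. Let $S_i$ be a martingale starting at zero whose increments have conditional fourth moments bounded by a constant. Then
$$
S_i=O(\sqrt{i\log\log i})\ \text{ a.s.},\qquad \mathbb P(|S_i|\ge i^{2/3}\text{ for some }i\ge i_0)\le\kappa\, i_0^{-1/3}, \tag{9}
$$
where $\kappa$ depends only on that constant. The first follows by truncating the $i$th increment at $i^{1/3}$ and applying the inequality of Freedman (1975) along dyadic times. The second is the maximal inequality of Chow (1960).

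### 4.2 Convergence

**Theorem 1 (Stability and convergence rate).** Under Assumptions 1 and 2, suppose that $\theta$ matches a candidate. This holds on an open set containing all localizable models. Then, for every initial condition, the algorithm gives almost surely
$$
\limsup_{k\to\infty}\frac1k\sum_{j<k}(|y_j|^\gamma+|u_j|^\gamma)<\infty\quad\text{for all }\gamma>0,
$$
$$
\|\hat\theta_k-\theta\|^2=O\Big(\frac{\log\log k}{k}\Big).
$$

*Proof.* Matching is an open condition, so the claim about the parameter set follows from Lemma 5.

Consider one stage as if it were never ended, conditionally on its past. Index its cycles by $i$, and let $\mathcal F_i$ contain everything before cycle $i$. Cycle lengths are bounded, so $D_i$ has bounded conditional moments of all orders. Since $\|\xi\|\le V$, all inputs and outputs in cycle $i$ are at most $\kappa(V_i+D_i)$ in modulus.

*Step 1: wrong candidates are rejected.* The noisy output used in the score is $\mathbf h^T\omega+y^0$, where $y^0$ is independent of $\omega$. With $\phi$ the standard normal density,
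$$
\mathbb E[\zeta_i\mid\mathcal F_i,y^0]=\phi\Big(\frac{C-y^0}{\|\mathbf h\|}\Big)\frac{\mathbf h}{\|\mathbf h\|}.
$$
Thus $\mathbb E[\zeta_i\mid\mathcal F_i]=\delta_i\mathbf h$ with $\delta_i>0$. For each $R$, the factor $\delta_i$ has a positive constant lower bound on $\{V_i\le R\}$.

If the candidate is not matched, some $\chi^T\mathbf h\le0$. The corresponding sum in (5) is bounded above by a martingale satisfying (9). The stage therefore ends almost surely.

*Step 2: switching stops.* Fix a matched candidate, tried at time $k$. From (1), $\|\xi_k\|\le\kappa^{k+1}(1+\max_{j<k}|v_j|)$. Hence $\log_2V_1\le i_0/2$ once $k$ exceeds a deterministic bound. By (3),
$$
\sum_{i_0/2<j\le i}V_j\le4+2\kappa\sum_{j\le i}D_j^2 .
$$
Apply (9) to the centered sums of $D_j^2$ and of each $\chi^T\zeta_j$. With probability $1-O(i_0^{-1/3})$, all of them are below $i^{2/3}$ in modulus for every $i\ge i_0$.

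On this event, at least $i/4$ of the first $i$ cycles have $V_j\le R$, for a constant $R$. Each sum in (5) is then at least $i/\kappa-i^{2/3}$, which exceeds $i^{2/3}$ when $i_0$ is large. So every sufficiently late trial of this candidate lasts forever with conditional probability at least $1/2$.

Almost surely there is therefore a last stage. By Step 1, its candidate is matched. It remains to study a stage with a valid routine.

*Step 3: stability.* By (3), $V_{i+1}^\gamma\le2^{-\gamma}V_i^\gamma+\kappa D_i^{2\gamma}$. Summing and using (9) shows that the averages of $V_i^\gamma$ are bounded. This proves the first assertion.

In particular $L_i\le V_i=O(i)$. A failure at least doubles $L$ and a pass at most halves it, so passes have lower density at least $1/2$. For large $R$, cycles with $L_i>R$ have upper density at most $1/4$. Consequently
$$
\liminf_{i\to\infty}\frac1i\sum_{j\le i}\beta_j>0 . \tag{10}
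$$

*Step 4: moments of the statistics.* At probe $j$ of a cycle, $\bar y+\bar d=w_j+Z_j$, where
$$
Z_j=\eta_j+\sum_{l<j}g_{j-l}w_l
$$
and $\eta_j$ is the free response from $\xi'$ plus $\bar d$. The vector $\eta$ is independent of the probes.

The variable $X_j$ vanishes unless $|w_j|\le|Z_j|$. Hence $|X_j|\le\kappa\exp(|Z_j|^{1/(j+1)})$. After a pass, (2) gives
$$
|X_j|\le\kappa\exp\Big(\kappa\Big[\sqrt L+\max|\bar d|^{1/2}+\sum_{l<j}|w_l|^{1/(l+2)}\Big]\Big),
$$
with the maximum taken over the test and the probes. The weight $e^{-L}$ absorbs the term in $L$. Assumption 2 handles the noise term, and $1/(l+2)<1/(l+1)$ handles the probes. Thus $\beta Y$ and $\beta X_\ell w_l$ have bounded conditional moments of all orders given the past cycles.

*Step 5: means of the statistics.* Let $\mathbb E'$ denote expectation given everything up to the end of the test, which determines $\beta$. Integrating over $w_j$ alone gives
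$$
\int X_jf_j\,dw_j=Z_j,\qquad \int w_jX_jf_j\,dw_j=-Z_j^2/2 .
$$
Therefore
$$
\mathbb E'[X_\ell w_{\ell-j}]=\nu_{\ell-j}g_j,\qquad \mathbb E'Y_{jj}=\mathbb E'Z_j^2 . \tag{11}
$$
For $l<j$, integrate first over $w_j$ and then over $w_l$ to get
$$
\mathbb E'Y_{lj}=\mathbb E'[X_lZ_j]=\mathbb E'[Z_lZ_j]-\tfrac12g_{j-l}\mathbb E'Z_l^2 .
$$
So the first two terms of $\mathcal Q(Y,g)$ have total mean $\mathbb E'(\boldsymbol\alpha^TZ)^2$. The third removes the contribution of the probes, leaving $\mathbb E'(\boldsymbol\alpha^T\eta)^2$.

Since $\ell=p+q$, the free response satisfies the homogeneous recursion at the last probe. It is therefore annihilated by $\boldsymbol\alpha$, and only the noise remains:
$$
\mathbb E'\mathcal Q(Y,g)=\frac{\nu\|\boldsymbol\alpha\|^2+C^2\alpha(1)^2}{b_1^2}>0 . \tag{12}
$$

*Step 6: the rate.* The function $\mathcal Q$ is affine in $Y$. By (9)–(12), after $i$ cycles both $\hat g$ and $\mathcal Q(\hat Y,g)$ are within $O(\sqrt{\log\log i/i})$ of their targets, and $\hat Y$ stays bounded. The maps $\Psi$ and $\mathcal Q$ are smooth near the true $g$, so (6) has the same error order. Finally, $i$ is of the order of $k$. ∎

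**Theorem 2 (Models covered).**

(a) Every model with $M<\mu_\tau$ is localizable.

(b) For each $p$ and $0<\varepsilon<1$ there is $\tau_0$ such that, for $\tau\ge\tau_0$, every model of order $p$ with $r^\tau\le\tau^{1-\varepsilon}$ is localizable.

*Proof.* For (a), choose $\rho<1$, different from all pole moduli, with $M_\rho<\mu_\tau$. Take $E_0\supset\mathbb B$ from Lemma 2(a). The trees of Lemma 3 satisfy
$$
\operatorname{diam}_{E_0}A^N(P_\sigma\cap\mathbb B)\le(\rho e^{4\varepsilon})^N,
$$
which tends to zero for small $\varepsilon$. Part (b) is proved in Appendix C. ∎

### 4.3 Limits of identification

**Theorem 3 (Impossibility).** Under Assumptions 1 and 2, fix $a$ with $r>\mu_\tau$ or $M>2$. Take any scheme, even one that knows $a$.

(a) There is $\rho>1$ such that, for every $b$ and Lebesgue almost every $x$, almost surely $|y_k|>\rho^k$ for all large $k$.

(b) For Lebesgue almost every $(b,x)$, $\ \mathbb P(\hat\theta_k\to\theta)=0$.

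*Proof.* (a) Freeze $b$, the noise and the seed. Then $y_k-c_k^Tx$ is a function of $s_0,\dots,s_{k-\tau-1}$, so the observations are the answers of a threshold tree. By the Borel–Cantelli lemma and Fubini's theorem, it suffices to show that the sets $\{x:|y_k|\le\rho^k\}$ have summable volumes in each bounded region.

*Case $r>\mu_\tau$.* On any line of initial conditions, the first $k$ observations define a partition into $N_k$ intervals. Set $N_k=1$ for $k\le0$. The threshold at time $k$ is constant on each of the $N_{k-\tau}$ earlier intervals, and splits at most one current interval inside each of them. Hence
$$
N_{k+1}\le N_k+N_{k-\tau},\qquad\text{so}\qquad N_k\le\mu_\tau^{k+\tau}.
$$
Applying $c_k^T$ to a dominant eigenvector and using observability gives $\|c_k\|\ge r^k/\kappa$. For each $k$, use lines parallel to the coordinate on which $c_k$ is largest. On each interval, $y_k$ is affine with slope at least $r^k/\kappa$ in modulus. The volume in question is thus $O((\rho\mu_\tau/r)^k)$. Choose $1<\rho<r/\mu_\tau$.

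*Case $M>2$.* Choose $\rho_*>1$ with $M_{\rho_*}=2$. Let $x$ vary in the subspace of Lemma 2(b), freezing its component in a complement. Take $E_0$ large enough to cover the region considered. Then $\operatorname{wd}_{c_k}(E_k)=\rho_*^k\operatorname{wd}_{c_0}(E_0)$.

For each answer sequence, the condition $|y_k|\le\rho^k$ defines a slab. Apply Lemma 1(a) to each nonempty body $(P_\sigma\cap E_0)+E_k$, and sum using Lemma 4. The volume is $O((\rho e^\varepsilon/\rho_*)^k)$. This is summable for $1<\rho<\rho_*$ and small $\varepsilon$.

(b) Freeze the noise and the seed again. Call $(b,x)$ *regular* if $|y_k|/(1+|d_k|)\to\infty$ and $y_k+d_k\ne C$ for all $k$. By (a) and Assumption 2, almost every $(b,x)$ is almost surely regular.

Replace a regular pair by $(tb,tx)$. Under the same inputs, the outputs become $ty_k$. For all $t$ close enough to $1$, no observation changes: the late ones by the growth condition, and the finitely many early ones by strict inequality. By induction on time, the scheme does apply the same inputs, and it produces the same estimates.

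These estimates cannot converge to both $b$ and $tb$. Regular pairs at which the scheme succeeds are therefore isolated on each ray from the origin, and form a null set. Fubini's theorem completes the proof. ∎

**Theorem 4 (Critical values).** Let Assumption 2 hold, and let $p,q\ge1$ and $\tau\ge0$.

(a) The class $\{\theta\in\Omega:M<\bar M\}$ is identifiable if and only if $\bar M\le\mu_\tau$.

(b) Let $h^*(p,\tau)$ be the supremum of the $h$ for which $\{\theta\in\Omega:r<h\}$ is identifiable. Then
$$
h^*(p,0)=2^{1/p},\qquad h^*(1,\tau)=\mu_\tau,
$$
and, for every fixed $p$,
$$
h^*(p,\tau)=1+(1+o(1))\frac{\log\tau}{\tau}\qquad(\tau\to\infty).
$$

*Proof.* Sufficiency in (a) follows from Theorems 1 and 2(a). If $\bar M>\mu_\tau$, take one pole in $(\mu_\tau,\bar M)$ and the others nonzero and stable, and apply Theorem 3.

Since $M\le\max(1,r)^p$, with equality when all poles have the same modulus, the same theorems give
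$$
\mu_\tau^{1/p}\le h^*(p,\tau)\le\min(\mu_\tau,2^{1/p}).
$$
This proves the two exact values. Theorem 2(b) gives $h^*\ge\tau^{(1-\varepsilon)/\tau}$ for large $\tau$. For $\tau\ge3$ we have $\tau(\tau^{1/\tau}-1)\ge\log\tau>1$, so $\mu_\tau<\tau^{1/\tau}$. The asymptotic formula follows. ∎

**Remark 2.** If $\tau=0$, or if at most one pole lies outside the unit circle, the results classify each denominator with $M\neq\mu_\tau$. Theorem 1 applies when $M<\mu_\tau$, and Theorem 3 applies when $M>\mu_\tau$.

**Remark 3.** For inputs that do not use the observations, the interval count improves to $N_k\le k+1$. The conclusions of Theorem 3 then hold whenever $r>1$. A stability assumption is thus essentially necessary in open loop.

**Remark 4.** The quantity shown to be unidentifiable in Theorem 3 is the overall gain, and the proof uses the unknown initial condition. The theorem does not exclude recovering poles and zeros from a diverging output.

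## 5 Examples

### 5.1 A first-order model

Consider $y_k=ay_{k-1}+bu_{k-\tau}$. The algorithm stabilizes and identifies it if $|a|^\tau(|a|-1)<1$. Theorem 3 applies if this quantity exceeds one. The first critical values are:

| $\tau$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\mu_\tau$ | 2 | 1.6180 | 1.4656 | 1.3803 |

For instance, $a=1.1$ tolerates a delay of 24 steps but not of 25.

### 5.2 Two models with the same Mahler measure

Let $\tau\ge1$, $p=\tau+1$ and $\mu_\tau<\gamma<2$. For $\alpha(z)=1-\gamma z^p$ we have $M=\gamma$. Each comparison tests one coordinate of $x$, and that coordinate is next tested $p$ steps later, when the answer is available. Bisection gives $\operatorname{diam}A^{jp}(P_\sigma\cap\mathbb B)=O((\gamma/2)^j)$. Theorem 1 therefore applies on a neighborhood of this model.

A model of the same order with one pole at $\gamma$ and all others stable also has $M=\gamma$, but it falls under Theorem 3. Between $\mu_\tau$ and $2$, identifiability is thus not a function of $M$ alone.

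## 6 Conclusions

With a fixed binary sensor, the largest identifiable Mahler-measure class of ARMA models is $M<\mu_\tau$, for all orders. On this class, stabilization and identification can be achieved together without a prior parameter set. Input delay lowers the limit, in contrast with the data-rate theorem, and for long delays the pole radius governs it to leading order.

Several questions remain. The algorithm searches a countable list of routines, so its transient may be very large, and a practical design is still needed. The rate is almost sure, and neither a mean square rate nor Cramér–Rao efficiency is claimed. Individual models with $r\le\mu_\tau\le M\le2$ are only partly classified.

## Appendix A. Proofs of Lemmas 1, 2 and 4

*Proof of Lemma 1.* (a) Normalize $\|c\|=1$. Suppose that a section of $S$ orthogonal to $c$ has area $v$. The cones joining it to points where $c^Tx$ is smallest and largest give $|S|\ge v\operatorname{wd}_c(S)/n$. Integrate this bound on $v$ across the slab.

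(b) The union of $K_++E$ and $K_-+E$ is $K+E$. Their intersection lies in a slab of half-width $\operatorname{wd}_c(E)/2$. Apply (a).

(c) The first bound follows from $E'\subset E$. For the second, choose coordinates in which $E$ is the unit ball and $c$ is the first axis. Translate $K$ so that its range in that coordinate is centered at zero. With $T=\operatorname{diag}(\mu,1,\dots,1)$ and $\delta=\operatorname{wd}_c(K)/\operatorname{wd}_c(E)$, we have
$$
\Lambda(K,E')=\Lambda(TK,E),\qquad TK\subset K+\delta E .
$$
By convexity, $K+(1+\delta)E$ lies in a translate of $(1+\delta)(K+E)$.

(d) In the same coordinates, $K+E$ contains a cylinder of height $\operatorname{diam}K$ over a unit $(n-1)$-ball. The set $E$ lies in such a cylinder of height $2$. ∎

*Proof of Lemma 2.* We use the Riccati identity familiar from quantized control (Elia and Mitter 2001). Split $\bar A=A/\rho$ as $A_u\oplus A_s$, where $A_u$ carries the eigenvalues of modulus greater than one. Split $c=c_0$ accordingly. By observability,
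$$
J_u=\sum_{j\ge1}(A_u^{-j})^Tc_uc_u^TA_u^{-j}
$$
is positive definite. It satisfies $A_u^TJ_uA_u=J_u+c_uc_u^T$. Taking determinants gives $c_u^TJ_u^{-1}c_u=M_\rho^2-1$.

If $M_\rho=2$, the matrix $A_u^TJ_uA_u$ is exactly the $2$-compression of $J_u$. Compression commutes with invertible linear maps, including dilations, so iteration gives (b).

For (a), let $J_s$ solve $A_s^TJ_sA_s=J_s-I$, and put $J=J_u\oplus tJ_s$. Choose $\varepsilon>0$ with $(1+\varepsilon)(M_\rho^2-1)<\mu^2-1$. For large $t$ we have $(1+\varepsilon)c^TJ^{-1}c\le\mu^2-1$, and also
$$
x^T(\bar A^TJ\bar A-J)x=(c_u^Tx_u)^2-t\|x_s\|^2\le(1+\varepsilon)(c^Tx)^2 .
$$
Thus $\bar A^TJ\bar A\preceq J'$. The map $J\mapsto J'$ is monotone, so induction gives $J_k\succeq(\bar A^k)^TJ\bar A^k$ for the matrices of the flow. This is (a). ∎

*Proof of Lemma 4.* Fix $G>1$ and scales $R_i=G^{2i}$, $0\le i<I$. Consider a nonempty cell $K$ at depth $k$, intersected with $E_0$. Call it exceptional for $i$ if
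$$
1/G<\operatorname{wd}_{c_k}(K)/\operatorname{wd}_{c_k}(R_iE_k)<G .
$$
This happens for at most one $i$. When it does not happen,
$$
|K_++R_iE_{k+1}|+|K_-+R_iE_{k+1}|\le(1+1/G)^n\,|K+R_iE_k|.
$$
For a ratio of at least $G$, this follows from Lemma 1(b). For a ratio of at most $1/G$, Lemma 1(c) bounds each term by half of the right side. In every case the left side is at most $2|K+R_iE_k|$.

Let $n_i(\sigma)$ count the ancestors of the cell $\sigma$ that are exceptional for $i$. Induction on the depth gives
$$
\sum_\sigma2^{-n_i(\sigma)}|(P_\sigma\cap E_0)+R_iE_N|\le(1+1/G)^{nN}(1+R_i)^n|E_0| .
$$
Each $\sigma$ has an index $i$ with $n_i(\sigma)\le N/I$. Summing over $i$ bounds the sum in the lemma by a constant times $2^{N/I}(1+1/G)^{nN}$. Take $I$ and $G$ large. ∎

## Appendix B. Proof of Lemma 5

Take $\varsigma=\operatorname{sgn}b_1$. We construct a routine that is valid on a neighborhood of the nominal $\vartheta$. By Remark 1, this gives a candidate.

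*The test.* Choose $\psi(z)=(1+tz)^p$ so that all coefficients $\gamma_0,\dots,\gamma_{2p}$ of $\psi\alpha$ are nonzero. This is possible because $\alpha(0)$ and $a_p$ are nonzero, so each coefficient is a nonzero polynomial in $t$. On a small neighborhood of $\vartheta$, the coefficients keep their signs and stay away from zero.

Number the test times $1,\dots,m$. Choose the pattern $\bar\sigma_{m-j}=\operatorname{sgn}\gamma_j$, with any remaining entries equal to $1$. Choose the test inputs $\bar\sigma_iR^i$. If $\|\xi\|\le L$ and $D'\le L$, then $|\vartheta^T\xi_i+\bar d_i|\le\kappa LR^{i-1}$, with $\kappa$ independent of $R\ge1$. Fix $R>\kappa$, so that the test is passed in this case.

The identity $\sum_j\gamma_j\bar y_{m-j}=\psi(z)\bar B(z)v_m$ involves only test inputs, so the sum is $O(L)$. After a pass, each of its terms is at least $-|\gamma_j|D'$. Hence each term is $O(L+D')$. The state $\xi'$ consists of some of these outputs and some test inputs, which proves (2).

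*A failed cycle.* Here $\max(\|\xi\|,D)>L$. Therefore $\|\xi^+\|\le\kappa_1\max(\|\xi\|,D)$, where $\kappa_1\ge1$ does not depend on $\Gamma$ or the table. Set $\Gamma=2\kappa_1^2$.

If $\|\xi\|\ge D$, then $\|\xi\|>L$ and
$$
V^+\le\max\{\Gamma L,\ \Gamma\|\xi\|^2/L\}=V/2 .
$$
Otherwise $D>L$ and $V^+\le\Gamma D^2$. So (3) holds after a failure.

*Steering a known state.* The nominal model can be steered from any known state to zero in $\ell-1$ steps. Its generating functions satisfy $\alpha\mathcal Y=\bar B\mathcal V+\mathcal I$, where the initial state determines a polynomial $\mathcal I$ of degree at most $\ell-2$. By coprimeness, some $\mathcal V$ of degree less than $p$ makes the right side divisible by $\alpha$. Then $\deg\mathcal Y\le q-2$, and the state vanishes at time $\ell-1$.

*The table.* After a pass with $D\le L$, the table starts from a state of norm at most $\kappa_2L$. Rescale to $L=1$, and first take the nominal model with $\bar d=0$.

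Apply $q-1$ zeros. The state becomes $(x,0)$ with $\|x\|\le\kappa_3$. Restarting the clock, $\bar y_k=c_k^Tx+\tilde y_k$, where $\tilde y_k$ is the known response to the subsequent inputs.

Take a localizing tree, dilated by $\kappa_3$. Choose $v_k$ to make $\tilde y_k=-t_k$ for $0\le k<N$. This is possible because $v_k$ has coefficient one in $\tilde y_k$, and it respects the delay. The observed signs then satisfy $x\in P_\sigma$.

Apply $\tau$ zeros, after which $\sigma$ is available. Choose $x_\sigma\in P_\sigma\cap\kappa_3\mathbb B$, or $x_\sigma=0$ if this set is empty. Steer to zero the trajectory that starts at $x_\sigma$ under the inputs already applied. The actual final state is
$$
\big(A^{\tau+\ell-1}A^N(x-x_\sigma),\,0\big).
$$
By localizability, the tree can be chosen so that its norm is always below $(8\Gamma)^{-1/2}$.

The same bound holds for all nearby parameters and all noise with $|\bar d_k|\le\varepsilon$, for some $0<\varepsilon\le1$. Otherwise, take counterexamples with parameters tending to $\vartheta$ and noise tending to zero. Pass to a subsequence with a common sign sequence and convergent initial states. The limit is a nominal trajectory that violates the bound and has $x\in P_\sigma$, since the cells are closed. This is a contradiction.

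*A passed cycle.* If $D\le\varepsilon L$, then $\|\xi^+\|\le L/\sqrt{8\Gamma}$, so $V^+\le\max(1,L/2)$. If $D>\varepsilon L$, then (2) and the finiteness of the table give $\|\xi^+\|=O(D)$. The new scale lies in $[1,D/\varepsilon]$, so $V^+=O(D^2)$. This proves (3). ∎

## Appendix C. Proof of Theorem 2(b)

The proof combines elementary estimates in the style of Turán (1984) with random thresholds (cf. Plan and Vershynin 2014).

Let $U$ be the invariant subspace of the poles with $|\lambda_i|\ge1$, and let $n=\dim U$. If $n=0$, any sufficiently deep tree works, so assume $n\ge1$. Put
$$
W=n\lceil\tau/\log\tau\rceil,\qquad T=(n+1)W+\tau,\qquad \|x\|_W=\max_{0\le k<W}|c_k^Tx|\quad(x\in U).
$$
This is a norm by observability. Write $e_k=c_k^Tx$. By the Cayley–Hamilton theorem, for each $s\ge1$ the sequence $j\mapsto e_{k+js}$ satisfies the order-$n$ recursion with roots $\lambda_i^s$.

*The output is often large.* Since $|\lambda_i|\ge1$, solving the recursion backwards gives $|e_k|\le2^n\max_{1\le j\le n}|e_{k+js}|$. Choose $k<W$ attaining the norm, and let $s=1,\dots,W$. Each time $k+js$ arises from at most $n$ values of $s$. Hence
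$$
|e_l|\ge2^{-n}\|x\|_W\quad\text{for at least }W/n\text{ times }0\le l<(n+1)W. \tag{13}
$$

*The output is never too large.* Take $s=W/n$ and $0\le k<s$. The sequence $e_{k+js}/r^{js}$ has characteristic roots in the closed unit disc, and its first $n$ terms are at most $\|x\|_W$ in modulus.

Use Newton interpolation of $z^j$ at these roots. The $i$th divided difference is at most $\binom ji$ in modulus, and the absolute coefficients of the $i$th Newton polynomial sum to at most $2^i$. Since $\sum_{i<n}\binom ji2^i\le(1+2j)^n$, we obtain
$$
|e_l|\le(1+2nl/W)^nr^l\|x\|_W\qquad(l\ge0).
$$
The hypothesis gives $r^W\le e^{2n}$. There is thus $R\ge1$, depending only on $p$, such that for $\tau\ge3$
$$
|e_l|\le R\|x\|_W\ \ (0\le l<(n+1)W),\qquad \|A^Tx\|_W\le R(\log\tau)^n\tau^{1-\varepsilon}\|x\|_W. \tag{14}
$$

*One round.* Put $\delta=\tau^{-1+\varepsilon/2}$ and $\eta=2^{-n-4}\delta$. Draw thresholds $t_l$, $0\le l<(n+1)W$, independently and uniformly from $[-R,R]$. Take an $\eta/R$-net of the unit ball of $\|\cdot\|_W$ with at most $(3R/\eta)^n$ points.

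By (13), two net points at distance at least $\delta/2$ have outputs that differ by at least $8\eta$ at $W/n$ times or more. The probability that no threshold separates them with margin greater than $2\eta$ is at most $\exp(-2\eta W/(nR))$. This decays faster than any power of $\tau$, while the number of pairs is polynomial in $\tau$.

For $\tau\ge\tau_0(p,\varepsilon)$ we can therefore fix thresholds that separate all such pairs. By (14), they separate with margin greater than $\eta$ any two points of the unit ball at distance at least $\delta$. Increasing $\tau_0$, (14) also gives $\|A^Tx\|_W\le1/2$ whenever $\|x\|_W\le\delta$.

*Iteration.* Split $x\in\mathbb B$ as $x_U+x_S$, with $x_S$ in the stable subspace. Choose $\varrho\in[1/2,1)$ close enough to one and $R_0$ large enough that, with $R_i=R_0\varrho^i$,
$$
\|x_U\|_W\le R_0,\qquad |c_{iT+l}^Tx_S|\le\eta R_i\qquad(i,l\ge0,\ x\in\mathbb B).
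$$
Suppose the earlier rounds locate $A^{iT}x_U$ within $R_i$ of a known point $\hat x_i\in U$, starting from $\hat x_0=0$. At time $iT+l$ use the threshold $c_l^T\hat x_i+R_it_l$. Ignore the last $\tau$ answers of each round, so that the delay is respected.

The stable components are too small to cross the margins. Two initial conditions with the same answers therefore satisfy $\|A^{iT}(x_U-x'_U)\|_W<\delta R_i$. Hence $\|A^{(i+1)T}(x_U-x_U')\|_W\le R_{i+1}$, and the image of any consistent $x_U$ serves as $\hat x_{i+1}$. Since $R_i\to0$ and $A^{iT}x_S\to0$ uniformly, the model is localizable. ∎
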